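# A SHORT PROOF OF THE RANK-ONE CORRECTION THEOREM FOR VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas showed that when a convergent linear iteration $x := h+Qx$ is corrected by residual minimization along a real eigenvector of $Q$, the corresponding eigenvalue is replaced by zero and the others are unchanged. We give a short, self-contained proof of his theorem. The Jordan decomposition and the perturbation argument of the original proof are replaced by Cramer's rule, applied to the eigenvector equation itself. No change of basis, inverse matrix, or formula for the determinant of a rank-one update is needed, and singular or defective $Q$ require no separate treatment. We also adapt the argument to corrections along an invariant subspace.

## 1. INTRODUCTION

Let $Q$ be a real $n\times n$ matrix whose eigenvalues have modulus less than one, let $h\in\Re^n$, and let $x^*$ be the fixed point of

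$$F(x)=h+Qx. \tag{1}$$

Fix a nonzero direction $d\in\Re^n$ and put

$$z=Qd. \tag{2}$$

Since 1 is not an eigenvalue of $Q$, we have $d\ne z$. (Vectors are columns, a prime indicates a transpose, and $\|\cdot\|$ is the Euclidean norm. Eigenvalues are listed with algebraic multiplicity.) The residual $\|x+\gamma d-F(x+\gamma d)\|$ is smallest when $\gamma$ equals

$$\tilde\gamma=\frac{(d-z)'\big(F(x)-x\big)}{\|d-z\|^2}, \tag{3}$$

and the rank-one correction method of Bertsekas [Ber95] iterates the mapping

$$M(x)=F(x+\tilde\gamma d)=F(x)+\tilde\gamma z. \tag{4}$$

In Markovian decision problems, $x:=F(x)$ is value iteration for a fixed policy, and corrections of this kind go back to MacQueen [McQ66]. For recent developments, see [LRR25] and [Lee26].

The main result of [Ber95], restated below as Prop. 1, says that if $d$ is an eigenvector of $Q$, then the correction moves the corresponding eigenvalue to zero and leaves the others in place. Most of the original proof is spent on this assertion. It constructs a Jordan basis for the new iteration matrix when $Q$ is nonsingular, and it reaches the singular case through $Q+\epsilon I$ and the continuity of eigenvalues.

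A shorter route is available from the literature. A theorem of Brauer [Bra52, Th. 27] states that if $Qd=\lambda_1d$ with $d\neq 0$, then adding $dv'$ to $Q$ changes the eigenvalue $\lambda_1$ to $\lambda_1+v'd$ and preserves the rest. The eigenvalue assertion of [Ber95] is the case $v'd=-\lambda_1$, known as Wielandt deflation (cf. [LRR25]). A new proof should therefore be measured against the short proofs of Brauer's theorem, of which we know three types:

(1) **Change of basis**: McDonald and Paparella [McP21] complete $d$ to an invertible matrix, conjugate both matrices by it, and compare the resulting block triangular forms, using the invariance of the spectrum under similarity. Earlier versions use a unitary matrix [HoJ13, p. 122] or Schur triangularization [Rea96].

(2) **Adjugate**: Horn and Johnson [HoJ13, p. 51] combine the identity $\mathrm{adj}(A)A=(\det A)I$ with Cauchy's formula for the determinant of a rank-one update.

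(3) **Factorization**: Bini and Meini [BiM17, Th. 2.1] multiply $tI-Q$ by a rational matrix function of $t$. They then use the product rule for determinants and the formula for the determinant of a rank-one update of the identity.

Petrović [Pet23] bases another elementary proof on the fact that $dv'$ maps every vector to a multiple of $d$, a fact that we also use. (Only the opening of that note was available to us, so it is not included in our comparison.)

The aim of this note is to prove all of Prop. 1 without Brauer's theorem and without the constructions in (1)-(3). The correction only adds multiples of $d$. Such multiples are ignored by the mapping $M$, and they are also ignored by any determinant that has $d$ as a column. The first observation gives the formulas for the iterates, essentially as in [Ber95]. The second gives the eigenvalues, once $d$ is written into one column of $tI-Q$.

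Our contribution is this second step. It uses only that a determinant is linear in each column and vanishes when two columns coincide. Its closest relatives are proof (2), since Cramer's rule is a form of the adjugate identity, and the familiar device of summing the columns of a matrix with constant row sums, which is the case $d=(1,\ldots,1)$. Proofs (1)-(3) are already brief, so the gain over them lies mainly in what is constructed and assumed. The gain over [Ber95] is also one of length.

## 2. MAIN RESULT

For a square matrix $A$ and a vector $b$, write $A_i(b)$ for $A$ with its $i$th column replaced by $b$. We use Cramer's rule in the form

$$y_i\det A=\det A_i(Ay), \tag{5}$$

valid for every vector $y$, whether or not $A$ is singular. To verify it, write $Ay=\sum_j y_ja_j$, where $a_j$ are the columns of $A$, and expand the right-hand side by linearity in column $i$. Every term with $j\ne i$ has a repeated column and vanishes.

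**Proposition 1** [Ber95]**:** Let $M$ be given by Eqs. (1)-(4).

(a) We have $M(x)=g+Rx$, with

$$g=h+\frac{z(d-z)'}{\|d-z\|^2}h,\qquad R=Q+\frac{z(d-z)'(Q-I)}{\|d-z\|^2}, \tag{6}$$

and $Rd=0$.

(b) Suppose that $Q$ has eigenvalues $\lambda_1,\ldots,\lambda_n$ and that $Qd=\lambda_1d$. Then

$$R^k=RQ^{k-1},\qquad M^k(x)=M\big(F^{k-1}(x)\big),\qquad \forall\ k\ge1,\ x\in\Re^n,$$

and $R$ has eigenvalues $0,\lambda_2,\ldots,\lambda_n$.

**Proof:** (a) Substituting $F(x)-x=h+(Q-I)x$ in Eqs. (3) and (4) gives Eq. (6). Since $(Q-I)d=z-d$, we get $Rd=z-z=0$.

(b) Here $z=\lambda_1d$, so $M(x)-F(x)$ is a multiple of $d$. Because $Rd=0$, this implies $M\big(M(x)\big)=M\big(F(x)\big)$ for all $x$, and $M^k(x)=M\big(F^{k-1}(x)\big)$ follows by induction. Taking $h=0$, which does not affect $R$, gives $R^k=RQ^{k-1}$.

Choose $i$ with $d_i\ne0$, and let $p(t)$ be the determinant of $tI-Q$ with its $i$th column replaced by $d$. Using $R$ in place of $Q$ gives the same $p(t)$, since by Eq. (6) this only adds multiples of the column $d$ to the other columns. Cramer's rule (5), applied to $(tI-Q)d=(t-\lambda_1)d$ and to $(tI-R)d=td$, now yields

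$$d_i\det(tI-Q)=(t-\lambda_1)\,p(t),\qquad d_i\det(tI-R)=t\,p(t). \tag{7}$$

By the first equation, the roots of $p$ are $\lambda_2,\ldots,\lambda_n$. By the second, the eigenvalues of $R$ are $0,\lambda_2,\ldots,\lambda_n$. **Q.E.D.**

Both equations in (7) are polynomial identities, so they account for multiplicities. It makes no difference whether $\lambda_1$ is zero or repeated, or whether $Q$ is singular or has nontrivial Jordan blocks. For nonsingular $Q$, the longer argument of [Ber95] also produces a Jordan basis of $R$. This is not part of the proposition, and we do not derive it.

The convergence rate follows in the usual way. We have $M(x^*)=x^*$, so $M^k(x)-x^*=R^k(x-x^*)$. Hence, under the assumption of part (b), for each positive $s$ that exceeds $|\lambda_2|,\ldots,|\lambda_n|$ there is a constant $c$ such that

$$\|M^k(x)-x^*\|\le cs^k\|x-x^*\|,\qquad \forall\ k\ge1,\ x\in\Re^n.$$

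When $\lambda_1$ is a dominant eigenvalue, this is the subdominant rate of [Ber95].

## 3. A MULTIDIMENSIONAL GENERALIZATION

Let $D$ be a real $n\times m$ matrix of rank $m$, and put $Z=QD$. The matrix $D-Z=(I-Q)D$ also has rank $m$, so we may define

$$L=\big((D-Z)'(D-Z)\big)^{-1}(D-Z)'.$$

Minimizing the residual over the points $x+D\gamma$, $\gamma\in\Re^m$, and then applying $F$ gives the affine mapping

$$M_D(x)=F(x)+ZL\big(F(x)-x\big),$$

whose matrix is

$$R_D=Q+ZL(Q-I).$$

This method is also due to Bertsekas [Ber95, Section 3], who derives the formulas for the iterates and asserts the convergence rate by analogy with the rank-one case. The eigenvalues of $R_D$ can be obtained from a block version of Brauer's theorem [BiM17, Th. 3.1]. We obtain them by the argument of Section 2, now with the help of the product rule for determinants.

**Proposition 2:** We have $R_DD=0$. Suppose in addition that $QD=DS$ for some $m\times m$ matrix $S$. Then

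$$R_D^k=R_DQ^{k-1},\qquad M_D^k(x)=M_D\big(F^{k-1}(x)\big),\qquad \forall\ k\ge1,\ x\in\Re^n,$$

and the eigenvalues of $R_D$ are those of $Q$, with the $m$ eigenvalues of $S$ replaced by zeros.

**Proof:** Since $L(Q-I)D=-L(D-Z)=-I$, we have $R_DD=Z-Z=0$. If $Z=DS$, then $M_D(x)-F(x)$ lies in the range of $D$, so $M_D\big(M_D(x)\big)=M_D\big(F(x)\big)$. The two formulas follow as before, by induction and by taking $h=0$.

Choose a set $J$ of $m$ indices such that the corresponding rows of $D$ form a matrix with determinant $\delta\ne0$. For an $n\times n$ matrix $A$, write $A_J(B)$ for $A$ with the columns indexed by $J$ replaced, in order, by the $m$ columns of $B$. Then $A\,I_J(D)=A_J(AD)$ and $\det I_J(D)=\delta$. Moreover, for an $m\times m$ matrix $T$, we obtain $A_J(DT)$ by multiplying $A_J(D)$ on the right by the identity matrix with its $J\times J$ block replaced by $T$. Therefore

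$$\delta\det A=\det T\,\det A_J(D)\qquad\text{whenever } AD=DT. \tag{8}$$

Let $p(t)=\det\big((tI-Q)_J(D)\big)$. Using $R_D$ in place of $Q$ gives the same $p(t)$, because the columns of $R_D-Q$ are linear combinations of the columns of $D$. Applying Eq. (8) to $(tI-Q)D=D(tI-S)$ and to $(tI-R_D)D=tD$, we obtain

$$\delta\det(tI-Q)=\det(tI-S)\,p(t),\qquad \delta\det(tI-R_D)=t^m\,p(t),$$

which proves the assertion about the eigenvalues. **Q.E.D.**
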